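# The Secrecy Exponent per Photon of the Pure-Loss Bosonic Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract** — The privacy capacity of the bosonic wiretap channel gives the rates at which an eavesdropper's information can be driven to zero, but not how small that information can be made. In this paper we determine its best exponential decay per transmitted photon, at every rate in nats per photon. We assume pure loss, a mean photon-number constraint, and vanishing error probability at the intended receiver. The converse holds for arbitrary entangled inputs on any number of modes. It is met in the wideband limit by secret sharing with number states, supplemented at low rates by rare decoy transmissions. Coherent states achieve capacity, but fall strictly short of this exponent at zero rate and at high rates.

## I. Motivation and History

The security of an optical link depends on how much information leaks from it, and its cost is counted in photons. For Wyner's classical wiretap channel [1], the leakage can be made exponentially small at rates below capacity [2]. Exact exponents are known for the standard random-code ensembles [3], and achievable exponents are known for the Poisson channel [4]. These results bound the exponent of the best code from below.

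The bosonic version of the channel was studied by Guha, Shapiro and Erkmen [5]. Alice's light meets a beam splitter that sends a fraction $\eta>1/2$ to Bob and the rest to Eve. Assuming an entropy conjecture, they showed that with $\bar N$ photons per use, coherent states achieve the privacy capacity
$$C_p=g(\eta\bar N)-g((1-\eta)\bar N),\qquad g(x)=(x+1)\ln(x+1)-x\ln x .$$
This formula is now unconditional [6], and a proof of their entropy photon-number inequality has appeared [7]. The low-photon-number regime is analyzed in [8], and [9] attains the leading term of the capacity there with pulse-position modulation and Reed–Solomon codes. For finite-dimensional quantum channels, the strong converse exponent above capacity is known [10]. Below capacity, we know of no earlier determination of the least leakage attainable on the bosonic channel.

In this paper we show that this leakage is $e^{-N\mathcal E(r)+o(N)}$ when $N$ photons carry $r$ nats each and modes are plentiful. A natural guess is that Alice should put one share of a threshold scheme [11] on each photon. Eve then learns something only if she collects as many photons as Bob. This is optimal at high rates, but at low rates Alice does much better by occasionally sending a wrong message with a different number of photons. As $\eta\to1$, these decoys raise the zero-rate exponent from about $\ln[1/(1-\eta)]$ to about $4/(1-\eta)$.

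Our treatment of loss by linear-programming duality and analytic functions on tangent discs follows work on population recovery [12], [13]. Secret sharing from random linear codes is taken from [14], and the word "decoy" from [15]. The slit domain that solves the present extremal problem, and its application to operators, are to our knowledge new.

## II. Wiretap Codes and Photon Loss

Let $\hat N$ be the total photon-number operator of $n$ modes, and let $\Pi_\ell$ project onto $\hat N=\ell$. With $\mathcal A(X)=\sum_s\hat a_sX\hat a_s^\dagger$, the pure-loss channel of transmissivity $t$ is
$$\mathcal L_t(X)=t^{\hat N/2}e^{(1-t)\mathcal A}(X)\,t^{\hat N/2}=\sum_\alpha K_\alpha XK_\alpha^\dagger ,\tag{1}$$
where $\alpha$ lists the number of photons lost from each mode. We let Bob receive $\mathcal L_\eta$ and Eve receive $\mathcal L_\tau$, for any $0<\tau<\eta<1$. The channel of [5] has $\tau=1-\eta$. We write $\bar\eta=1-\eta$, $\bar\tau=1-\tau$, and $B_{k,t}(\ell)=\binom k\ell t^\ell(1-t)^{k-\ell}$.

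A code consists of $M\ge2$ equiprobable states $\hat\rho_m$ on finitely many modes, and a POVM $\{\Lambda_m\}$ for Bob. The states may be mixed, so Alice may randomize. Their average must satisfy $\langle\hat N\rangle\le N$. The leakage $\chi$ is the Holevo information of the ensemble $\{\mathcal L_\tau(\hat\rho_m)\}$.

The *secrecy exponent per photon*, $\mathcal E(r)$, is the supremum of those $E$ for which some sequence of codes has $N\to\infty$, vanishing average error probability, and
$$\ln M\ge rN,\qquad \chi\le e^{-EN}.$$

We will use the following consequence of the contractivity of the partial trace:
$$\Big\|\sum_\alpha A_\alpha XA_\alpha'^\dagger\Big\|_1\le\|X\|_1\quad\text{if}\quad\sum_\alpha A_\alpha^\dagger A_\alpha=\sum_\alpha A_\alpha'^\dagger A'_\alpha=1 .\tag{2}$$

## III. Secrecy Exponent of the Noiseless Bosonic Wiretap Channel

Put $A=\pi/(2\bar\tau)$ and $b=1/(2\tau A)$. For $0<\phi<\pi/2$, define
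$$x=A-\phi,\qquad h=x+\sin\phi\cos\phi,\qquad\sigma_0=\tan\phi,\qquad\gamma=x/\sigma_0,$$
$$\mu(\phi)=\frac{\pi\sin^2\phi}{h},\qquad\nu(\phi)=\frac{2bx^2}{h},$$
and, for $\operatorname{Re}\sigma>0$,
$$p(\sigma)=b(\arctan\sigma+\gamma\sigma-A),\qquad W(\sigma)=\ln\frac{\sigma-\sigma_0}{\sigma+\sigma_0}+\frac{2\mu}{\pi}\arctan\frac1\sigma .$$
Finally, let
$$r(\phi)=\sup_{\sigma>\sigma_0}\big[-\eta W(\sigma)-\ln(1+1/p(\sigma))\big],\qquad D=\eta\ln\frac\eta\tau+\bar\eta\ln\frac{\bar\eta}{\bar\tau}.$$
Section IV shows that $\nu(\phi_*)=1/\eta$ has a unique solution, and that $r(\phi)$ decreases continuously and strictly from $D$ to $0$ as $\phi$ goes from $0$ to $\phi_*$.

**Theorem** — For pure-loss channels with $0<\tau<\eta<1$,
$$\mathcal E(r(\phi))=r(\phi)+2\eta\mu(\phi)\quad(0<\phi\le\phi_*),\qquad\mathcal E(r)=D\quad(r\ge D).\tag{3}$$
In particular,
$$\mathcal E(0)=2\pi\max_{0<\theta<1}\ \tan\frac{\pi\theta}{2}\left[\eta-\frac{\tau}{1-\bar\tau\theta}\right].\tag{4}$$
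Every exponent below $\mathcal E(r)$ is achieved with $O(N)$ modes, mixtures of number states, and photon counting.

In the setting of [5], it follows that every reliable code of rate $R$ nats/use has $\chi\ge\exp\{-n\bar N[\mathcal E(R/\bar N)+o(1)]\}$, at every $\bar N>0$. This exponent is asymptotically attained as $\bar N\to0$ with $R/\bar N$ fixed.

**Proof** — We use three lemmas, whose proofs are in Sec. V. They involve
$$I_\phi(\kappa)=\sup_{\sigma>\sigma_0}\big[-W(\sigma)-\kappa\ln(1+1/p(\sigma))\big],\qquad\kappa>1,$$
so that $r(\phi)=\eta I_\phi(1/\eta)$.

### A. Achievability

Fix $\kappa\in(1/\eta,1/\tau)$, and $\beta\in(0,1/3)$ with $\eta\kappa>1+2\beta$. Let $j$ be large, $k_0=\lfloor\kappa j\rfloor$, $L=\lceil5j/\beta\rceil$, and $\ln M=O(j)$.

For a large fixed prime $q$, write the message as at most $\beta j/4$ symbols of $\mathbb F_q$. Append $\lceil(1+\beta/3)j\rceil$ uniformly random symbols, and multiply by a matrix with $L$ rows to get shares $c_1,\dots,c_L$. For a uniformly random matrix, each of the following events has probability at most $q^{-\beta j/3}$:

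- A given set of $j$ rows is dependent when restricted to the appended columns.
- A given set of $\lceil(1+\beta)j\rceil$ rows lacks full column rank.

There are at most $2^{L+1}$ such events, so for large $q$ some matrix avoids them all. Then any $j$ shares are independent of $m$, and any $\lceil(1+\beta)j\rceil$ shares determine it.

Use $Lq$ modes. To prepare $\hat\omega_m^{(k)}$, generate the shares, draw $k$ independent uniform positions $s$, and add one photon to mode $(s,c_s)$ for each draw. Let $\bar\omega^{(k)}$ be the average over $m$. Loss deletes photons independently, so
$$\mathcal L_t(\hat\omega_m^{(k)})=\sum_\ell B_{k,t}(\ell)\,\hat\omega_m^{(\ell)},\qquad\hat\omega_m^{(\ell)}=\bar\omega^{(\ell)}\ \text{ for }\ell\le j.\tag{5}$$

If Alice sends $\hat\omega_m^{(k_0)}$, then with probability tending to one Bob gets at least $\lceil(1+2\beta)j\rceil$ photons. Among that many draws, the number of repeated positions is dominated by a binomial variable of mean at most $0.8\beta j$. Hence his error probability vanishes.

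By (5), the leakage is at most $\sum_{\ell>j}B_{k_0,\tau}(\ell)\ln M$. The Chernoff bound, with $\kappa\downarrow1/\eta$, gives $\mathcal E(r)\ge D$ for all $r$. Decoys will cancel most of this binomial tail.

**Lemma 1** — Fix $\phi$ and $\kappa\in(1,\nu(\phi))$. There is a constant $c$ such that, for large $j$ and $\Delta=cj^2e^{-jI_\phi(\kappa)}$, some finitely supported real sequence $d_k$ satisfies
$$\sum_k(1+k)|d_k|\le\Delta,\qquad\sum_{\ell\ge j}(1+1/j)^\ell|e_\ell|\le\Delta e^{-\mu j},$$
where $e_\ell=B_{k_0,\tau}(\ell)+\sum_kd_kB_{k,\tau}(\ell)$.

Take $\phi<\phi_*$, $\kappa\in(1/\eta,\nu(\phi))$, and $M=\lfloor1/(j\Delta)\rfloor$. Let $w_k$ be the geometric distribution on $k\ge0$ with mean $j/\tau$. Alice sends
$$\hat\rho_m=\frac1Z\Big\{\hat\omega_m^{(k_0)}+\sum_k\Big[d_k(\hat\omega_m^{(k)}-\bar\omega^{(k)})+\Big(M|d_k|+\frac{w_k}{j}\Big)\bar\omega^{(k)}\Big]\Big\}.$$
Every $\hat\omega_{m'}^{(k)}$ has a nonnegative coefficient in the square bracket, and the normalization satisfies $1\le Z\le1+2/j$. Thus $\hat\rho_m$ is a state, Bob's error probability still vanishes, and we may take $N=\kappa j+O(1)$.

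By (5), Eve's state differs from its average by $Z^{-1}\sum_{\ell\ge j}e_\ell(\hat\omega_m^{(\ell)}-\bar\omega^{(\ell)})$. Loss turns $w_k$ into the geometric distribution with mean $j$, so her average state is at least
$$\frac1{Zj(j+1)}\sum_\ell(1+1/j)^{-\ell}\,\bar\omega^{(\ell)}.$$
All these states commute, and $\hat\omega_m^{(\ell)}\le M\bar\omega^{(\ell)}$. Bounding relative entropy by chi-square divergence gives
$$\chi\le Mj(j+1)\sum_{\ell\ge j}(1+1/j)^\ell e_\ell^2\le(j+1)\Delta e^{-2\mu j}.$$

The rate tends to $I_\phi(\kappa)/\kappa$, and the exponent is at least $[I_\phi(\kappa)+2\mu]/\kappa$. Letting $\kappa\downarrow1/\eta$ shows that $\mathcal E(r')\ge r(\phi)+2\eta\mu(\phi)$ for all $r'<r(\phi)$. Continuity and strict monotonicity of $r(\phi)$ give the lower bound in (3), including at $\phi_*$.

### B. Converse at Zero Rate

The key fact is that what Eve cannot see is also absent from Bob's low-photon-number blocks.

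**Lemma 2** — For every $\mu'>\mu(\phi_*)$ there are $\mu''\in(0,\mu')$ and $\vartheta>0$ with the following property. On any number of modes, if $\|X\|_1\le1$ and $\|\mathcal L_\tau(X)\|_1\le\delta$, then
$$\|\Pi_\ell\mathcal L_\eta(X)\Pi_{\ell'}\|_1\le\big(e^{\mu''(\ell+\ell')/2}\delta\big)^\vartheta\quad\text{for all }\ell,\ell'.$$

Suppose $\chi\le e^{-EN}$ with $E>0$. Set $\delta=Ne^{-EN/2}$ and $j_0=\ln(1/\delta)/\mu'$. For a uniformly random pair $m\ne m'$, let $X=(\hat\rho_m-\hat\rho_{m'})/2$ and $Y=\mathcal L_\eta(X)$. By Pinsker's inequality, the mean of $\|\mathcal L_\tau(X)\|_1$ is at most $\sqrt{2\chi}$. So Lemma 2 applies to all but a fraction $\sqrt2/N$ of the pairs.

Fix $\beta\in(0,1)$. Let $\Pi_-$ project onto $\hat N\le(1-\beta)j_0$, and let $\Pi_+$ project onto $\hat N>(1+\beta)j_0$. Summing Lemma 2 over $O(j_0^2)$ blocks gives $\|\Pi_-Y(1-\Pi_+)\|_1=o(1)$.

To bound the remaining coherences, take $s>1$ close to $1$, and define $u<1<v$ by $\eta u^2+\bar\eta s=\eta v^2+\bar\eta/s=1$. The Kraus operators of $\mathcal L_\eta$ satisfy
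$$\sum_\alpha s^{|\alpha|}K_\alpha^\dagger u^{2\hat N}K_\alpha=(\eta u^2+\bar\eta s)^{\hat N}=1,$$
and likewise for $(1/s,v)$. Apply (2) to $s^{|\alpha|/2}u^{\hat N}K_\alpha$ and $s^{-|\alpha|/2}v^{\hat N}K_\alpha$ to obtain
$$\|\Pi_-Y\Pi_+\|_1\le(u^{1-\beta}v^{1+\beta})^{-j_0}.$$
This is $o(1)$ for $s$ close to $1$, because $\ln v/\ln u\to-1$ as $s\downarrow1$.

Hence $Y$ is within $o(1)$ of $(1-\Pi_-)Y(1-\Pi_-)$, uniformly over these pairs. Let $\epsilon_m$ and $N_m$ be the error probability and mean photon number of message $m$. Markov's inequality gives
$$1-\epsilon_m-\epsilon_{m'}\le\|Y\|_1\le\frac{\eta(N_m+N_{m'})}{2(1-\beta)j_0}+o(1).$$
Averaging over pairs yields $E\le2\eta\mu'/(1-\beta)$. Therefore $\mathcal E(0)\le2\eta\mu(\phi_*)$.

### C. Converse at Positive Rates

Fix $\beta>0$. Bob's photon number exceeds $(1+\beta)\eta N$ with probability at most $1/(1+\beta)$. By the triangle inequality for the square root of the success probability, projecting that part away leaves a success probability bounded away from zero. The pinching inequality then provides $j\le(1+\beta)\eta N$ with
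$$\frac1M\sum_m\operatorname{Tr}\Lambda_m\Pi_j\mathcal L_\eta(\hat\rho_m)\Pi_j=\Omega(N^{-2}).$$

The map $\mathcal R_k=(j!/k!)\mathcal A^{k-j}$ is a channel from $k$ photons to $j$ photons. For $k\ge j$, put
$$y_k=\frac1M\sum_m\operatorname{Tr}\Lambda_m\mathcal R_k(\Pi_k\hat\rho_m\Pi_k),\qquad\bar y_k=\frac1{M^2}\sum_m\operatorname{Tr}\Pi_k\hat\rho_m .$$
Then $\sum y_k\le1$ and $\sum\bar y_k\le1/M$, and by (1),
$$\sum_ky_kB_{k,\eta}(j)=\Omega(N^{-2}).\tag{6}$$

Let Eve measure her photon number $\ell$ and, if $\ell\ge j$, apply $\mathcal R_\ell$ followed by Bob's POVM. She obtains $\ell$ and the correct message with probability $P_\ell=\sum_ky_kB_{k,\tau}(\ell)$. If her state were replaced by its average, this probability would be $\bar P_\ell=\sum_k\bar y_kB_{k,\tau}(\ell)$. Data processing and the Cauchy–Schwarz inequality give
$$\chi\ge\sum_{\ell\ge j}\Big(\sqrt{P_\ell}-\sqrt{\bar P_\ell}\Big)^2,\qquad\sum_{\ell\ge j}|P_\ell-\bar P_\ell|\le\chi+2\sqrt{\chi/M}.\tag{7}$$

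By Hoeffding's inequality, terms with $k<j/\eta-N^{2/3}$ are negligible in (6). The ratio $B_{k,\tau}(j)/B_{k,\eta}(j)$ increases with $k$, so
$$P_j\ge e^{-jD/\eta-o(N)}.\tag{8}$$
If $r>(1+\beta)D$, then $P_j\gg1/M\ge\bar P_j$, and (7) gives $\chi\ge P_j/4$. This proves $\mathcal E(r)\le D$ for $r>D$. The remaining rates need the third lemma.

**Lemma 3** — Fix $\phi\in(0,\phi_*)$ and $\varepsilon_0>0$, and let $I=I_\phi(1/\eta)$. Suppose that, along a sequence $j\to\infty$, nonnegative $y_k,\bar y_k$ satisfy
$$\sum_ky_k\le1,\qquad\sum_k\bar y_k\le e^{-(I+\varepsilon_0)j},\qquad\sum_{\ell\ge j}|P_\ell-\bar P_\ell|\le e^{-(I+\mu+\varepsilon_0)j}.$$
Then $\sum_ky_kB_{k,\eta}(j)$ is exponentially small in $j$.

Let $0<r\le D$. Choose $\phi<\phi_*$ and $\beta$ with $(1+\beta)r(\phi)<r$. Suppose $\chi\le e^{-EN}$ with $E>r+2(1+\beta)\eta\mu(\phi)$.

If $j\le\eta rN/(2D)$, then (7) and (8) give $\chi\ge e^{-rN/2-o(N)}$, a contradiction. So $j=\Theta(N)$. By (7), the hypotheses of Lemma 3 then hold for some $\varepsilon_0>0$, and its conclusion contradicts (6). Letting $\beta\downarrow0$ and $r(\phi)\uparrow r$ completes the proof of (3). Formula (4) is derived in Sec. IV. ∎

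**Corollary** — If the codewords are mixtures of coherent states, the exponent is at most
$$\mathcal E_{\rm cl}=2\pi\max_{0<\theta<1}\ \tan\frac{\pi\theta}2\Big[\eta-\frac\tau{1-\theta}\Big]<\mathcal E(0).$$
At rates $r>D_0\equiv\eta\ln(\eta/\tau)-\eta+\tau$, it is at most $D_0<D$.

**Proof** — For any $t\in(0,1)$, such a code is the image under $\mathcal L_t$ of a code with $N/t$ photons. Its exponent is therefore at most $t^{-1}\mathcal E(tr)$, evaluated for transmissivities $(t\eta,t\tau)$. Let $t\downarrow0$ in (4) and in the second part of (3). ∎

For $\tau=1-\eta$, some rounded values are:

| $\eta$ | $\mathcal E(0)$ | $\mathcal E_{\rm cl}$ | $D$ |
|---|---|---|---|
| 0.6 | 0.36 | 0.21 | 0.08 |
| 0.75 | 2.76 | 1.59 | 0.55 |
| 0.9 | 16.8 | 7.8 | 1.76 |
| $\to1$ | $\sim4/\tau$ | $\sim1/\tau$ | $\sim\ln(1/\tau)$ |

## IV. The Extremal Potential

### A. The Parameters

Since $h'=-2\sin^2\phi$, the function $\mu$ increases strictly from $0$. Also $(\ln\nu)'=-2/x+2\sin^2\phi/h<0$, so $\nu$ decreases strictly from $1/\tau$ to $1$. This defines $\phi_*$.

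The function $\tan\phi\,(\eta-\tau A/x)$ has derivative $(\eta-1/\nu)\sec^2\phi$. Its maximum is therefore at $\phi_*$, where it equals $\eta\mu/\pi$. Setting $\theta=2\phi/\pi$ shows that the right side of (4) is $2\eta\mu(\phi_*)$.

### B. The Slit Domain

On the boundary $\sigma=i\xi$ of the right half-plane,
$$p=\begin{cases}-\dfrac1{2\tau}+ib(\operatorname{artanh}\xi+\gamma\xi),&|\xi|<1,\\[2mm]-\dfrac12+ib(\operatorname{arcoth}\xi+\gamma\xi),&|\xi|>1.\end{cases}\tag{9}$$
Thus $p$ is the Schwarz–Christoffel map onto the half-plane $\operatorname{Re}p>-1/(2\tau)$ with two vertical half-lines removed. Their tips correspond to $\xi^2=1+1/\gamma$. Moreover $p(\sigma_0)=0$, and $\operatorname{Im}p$ has the sign of $\operatorname{Im}\sigma$.

Consequently $\zeta=1+1/p$ maps the right half-plane conformally onto the complement of $K\cup S$ in the Riemann sphere. Here
$$K=\{\zeta:|\zeta-\bar\tau|\le\tau\},$$
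and $S$ is an arc of the unit circle, symmetric about $\zeta=1$. The segment $|\xi|<1$ goes to $\partial K$. The rest of the axis covers $S$ twice, with the larger $|\xi|$ on the outer side.

Define $V(\zeta)=\operatorname{Re}W$. It equals $\mu$ on $\partial K$ and $0$ on $S$. It satisfies $V\le\mu$, and $V=-\ln|\zeta|+O(1)$ at infinity. Its discontinuity at $\zeta=1$ is bounded, so it does not affect the maximum principle.

With $C=2\sigma_0^2/(bh)$, partial fractions give
$$\frac{dW}{dp}=\frac C{\sigma^2-\sigma_0^2},\qquad\frac{dW}{d\ln\zeta}=-\frac{Cp(1+p)}{\sigma^2-\sigma_0^2},\qquad Cb^2\gamma^2=\nu.\tag{10}$$
On the unit circle, $p(1+p)=-|p|^2$. On $S$ the radial derivative of $V$ is therefore $-C|p|^2/(\xi^2+\sigma_0^2)$, which is larger on the outer side. Hence $V$ is subharmonic on $\mathbb C\setminus K$.

On the rest of the upper semicircle, $\operatorname{Im}\sigma<0$, and
$$\frac{d}{d\theta}V(e^{i\theta})=\frac{C|p|^2\operatorname{Im}(\sigma^2)}{|\sigma^2-\sigma_0^2|^2}<0.$$
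So $V(e^{i\theta})$ is nonpositive, even, and nonincreasing on $[0,\pi]$. The Poisson kernel is also even and decreasing on that interval. Poisson's formula for $V+\ln|\zeta|$ thus gives
$$V(\zeta)\le V(|\zeta|)\quad\text{for }|\zeta|>1.\tag{11}$$

By the three-circles theorem, $V(R)$ is convex in $\ln R$ for $R>1$. It starts from $V(1^+)=0$, and by (10) its slope runs from $-\nu$ to $-1$. Therefore
$$I_\phi(\kappa)=\sup_{R>1}[-V(R)-\kappa\ln R]$$
is continuous. It is positive, attained, and strictly decreasing on $(1,\nu)$, and it vanishes at $\kappa=\nu$. In particular, $r(\phi_*)=0$.

For $\phi'<\phi$, apply the maximum principle to $V_{\phi'}-V_\phi$ off $K\cup S_\phi$, and to its negative off $K\cup S_{\phi'}$. This gives
$$0<V_\phi-V_{\phi'}\le\mu(\phi)-\mu(\phi')\quad\text{for }|\zeta|>1.\tag{12}$$
The argument also covers $\phi'=0$, with $\mu=0$, no arc, and $V_0=\ln(\tau/|\zeta-\bar\tau|)$. For $V_0$ and $\kappa=1/\eta$, the supremum is attained at $R=\bar\tau/\bar\eta$ and equals $D/\eta$. This proves the stated properties of $r(\phi)$.

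## V. Proofs of the Loss Lemmas

A *test* is a real sequence $(T_\ell)_{\ell\ge j}$. Its mean on an input of $k$ photons is $f(k)=\sum_{\ell\ge j}T_\ell B_{k,\tau}(\ell)$. The two sequences share a generating function:
$$G(\zeta)=\sum_kf(k)\zeta^{-k-1}=\sum_{\ell\ge j}T_\ell\,\tau^\ell(\zeta-\bar\tau)^{-\ell-1}.\tag{13}$$

**Proof of Lemma 1** — On sequences $(e_\ell)_{\ell\ge j}$ with finite norm $\|e\|=\sum(1+1/j)^\ell|e_\ell|$, define the seminorm
$$\|e\|_*=\inf_d\Big\{\sum_k(1+k)|d_k|+e^{\mu j}\Big\|e+\sum_kd_kB_{k,\tau}\Big\|\Big\},$$
where $d$ is finitely supported. The Hahn–Banach theorem provides a test with
$$f(k_0)=\|B_{k_0,\tau}\|_*,\qquad|T_\ell|\le e^{\mu j}(1+1/j)^\ell,\qquad|f(k)|\le1+k.$$

Put $\zeta'=\bar\tau+(1+2/j)(\zeta-\bar\tau)$. For $|\zeta-\bar\tau|\ge\tau$, the second series in (13) gives $|G(\zeta')|=O(j)e^{\mu j}$. For $|\zeta|\ge1$ we have $|\zeta'|\ge1+2\tau/j$, and the first series gives $|G(\zeta')|=O(j^2)$. Since $G$ vanishes to order at least $j+1$ at infinity, the maximum principle off $K\cup S$ yields
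$$|G(\zeta')|\le O(j^2)\,e^{jV(\zeta)}.$$

Let $R>1$ attain $I_\phi(\kappa)$. On $|\zeta'|=R$, inequality (11) gives $V(\zeta)\le V(R)+O(1/j)$. Cauchy's estimate now gives $f(k_0)=O(j^2)e^{-jI_\phi(\kappa)}$, and a nearly minimizing $d$ proves the lemma. ∎

**Proof of Lemma 2** — By truncation and continuity, we may assume that $X$ has bounded photon number. Put $J=(\ell+\ell')/2$. Then $F(z)=\Pi_\ell e^{z\mathcal A}(X)\Pi_{\ell'}$ is a polynomial, and the block to be bounded is $\eta^JF(\bar\eta)$.

Apply (2) to the Kraus operators of $\mathcal L_{1-|z|}$, with phases $e^{i|\alpha|\arg z}$ on one side. This gives
$$\|F(z)\|_1\le(1-|z|)^{-J}\quad\text{for }|z|<1.\tag{14}$$
By (1), $e^{z\mathcal A}(X)=\tau^{-\hat N/2}e^{(z-\bar\tau)\mathcal A/\tau}(\mathcal L_\tau X)\,\tau^{-\hat N/2}$. The same argument therefore gives
$$\|F(z)\|_1\le\delta\,(\tau-|z-\bar\tau|)^{-J}\quad\text{for }|z-\bar\tau|<\tau.\tag{15}$$

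To interpolate between these bounds, define
$$\varrho=\frac{\sigma^2-\sigma_0^2}{Cp^2},\qquad z=\zeta-\varrho,\qquad Q=\frac{(\sigma-\sigma_0)^2}{Cp^2}.$$
Since $Cp'(\sigma_0)=2\sigma_0$, the poles of $\zeta$ and $\varrho$ cancel. Thus $z$ and $Q$ are bounded and analytic on the right half-plane, and $|Q|=|\varrho|$ on its boundary.

On that boundary, $\varrho$ is a positive multiple of $-(\zeta-1)^2$, which is the direction of the outward normal to $\partial K$ or to the unit circle at $\zeta$. So $z$ lies at depth exactly $|\varrho|$ inside the relevant disc, provided that $|\varrho|$ does not exceed the radius. We check this using (9).

For $|\xi|<1$, the inequalities $h\le A\le\sigma_0(1+\gamma)$ give
$$\tau C|p|^2\ge\frac{\sigma_0^2}{Ah}\big[A^2+(1+\gamma)^2\xi^2\big]\ge\sigma_0^2+\xi^2,$$
so $|\varrho|\le\tau$.

For $|\xi|>1$, the inequalities $\xi\operatorname{arcoth}\xi\ge1$ and $\nu>1$ give $C|p|^2\ge C/4+\xi^2+2/\gamma$. With $\psi=\pi/2-\phi$, we also have
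$$\sigma_0^2-\frac C4=\frac{\sigma_0^2(\psi+\sin\psi\cos\psi)}{h}\le\frac{2\sigma_0^2\tan\psi}{x}=\frac2\gamma .$$
Hence $|\varrho|\le1$.

By (14) and (15), the subharmonic function $\ln\|F(z)\|_1+J\ln|Q|$ is at most $\ln\delta$ on $|\xi|<1$ and at most $0$ on $|\xi|>1$. It is bounded above. For real $\sigma>0$, the two-constants theorem [16] gives
$$\|F(z(\sigma))\|_1\le Q(\sigma)^{-J}\delta^\vartheta,\qquad\vartheta=\frac2\pi\arctan\frac1\sigma.\tag{16}$$

As $\sigma\to\infty$, locally uniformly in $\phi$, we have $1-z\to1/\nu$ and
$$\ln\frac{1-z}Q=\ln\Big(1-\frac1{p\varrho}\Big)+\ln\frac{\sigma+\sigma_0}{\sigma-\sigma_0}=\frac{2\sigma_0-\nu/(b\gamma)}\sigma+O(\sigma^{-2})=\mu\vartheta+O(\sigma^{-2}).$$

Choose $\mu''\in(\mu(\phi_*),\mu')$, and a closed interval around $\phi_*$ on which $\mu<\mu''$. For a sufficiently large $\sigma$, the intermediate value theorem gives $\phi$ in this interval with $1-z(\sigma)=\eta$. At that point $\ln(\eta/Q)\le\mu''\vartheta$, and (16) proves the lemma. ∎

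**Proof of Lemma 3** — We write $\lesssim$ for inequality up to a factor $e^{o(j)}$. Fix $\kappa_0\in(1,1/\eta)$, and choose $\varepsilon>0$ with $4\varepsilon\le\varepsilon_0$ and $I_\phi(\kappa_0)\ge I+4\varepsilon$. We first construct, for any $\kappa_*\in(\nu(\phi),1/\tau)$, a test whose mean has a positive peak near $k=\kappa_*j$.

*Placing the peak.* For $a>1$ and $\phi'<\phi$, put
$$U(\zeta)=V_{\phi'}(a\zeta-(a-1)\bar\tau).$$
The number $-U'(1)$ is continuous in $\phi'$, and tends to $\nu(\phi')$ as $a\downarrow1$. We can therefore arrange that $-U'(1)=\kappa_*$, with $\ln a\le\tau\varepsilon$ and with $\phi'$ as close as we like to $\nu^{-1}(\kappa_*)$. The slope bound in Sec. IV gives $V_{\phi'}-\varepsilon\le U\le V_{\phi'}$ on $[1,\infty)$.

Take $R_1<1$ close to $1$, so that $U$ is harmonic near $|\zeta|\ge R_1$. On each circle $|\zeta|=R\ge R_1$, the modulus $|a\zeta-(a-1)\bar\tau|$ has a unique, nondegenerate minimum at $\zeta=R$. By (11), $U$ has a unique, nondegenerate maximum there. Harmonicity then makes $U(R)$ strictly convex in $\ln R$.

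Set $\kappa_1=-R_1U'(R_1)>\kappa_*$ and
$$\tilde I(\kappa)=\max_{R\ge R_1}[U(1)-U(R)-\kappa\ln R].$$
Then $\tilde I(\kappa_*)=0<\tilde I(\kappa_1)$, and $|\tilde I-I_{\phi'}|\le\varepsilon$ on $(1,\kappa_*]$. By (12), $\tilde I(\kappa_0)\ge I+3\varepsilon$. If $\kappa_*$ is close to $\nu(\phi)$, we can also ensure $\tilde I(1/\eta)\le I+2\varepsilon$.

*Building the test.* In the variable $u=\tau/(\zeta-\bar\tau)$, the function $U-\ln|u|$ is subharmonic on $|u|<a$. Choose $a'\in(1,a)$ so that $|\zeta|\ge R_1$ lies within $|u|<a'$. On that disc, the Riesz decomposition [16] reads
$$U=\ln|u|+\int\ln|u-s|\,d\lambda(s)+\operatorname{Re}H(u).$$
Here $H$ is analytic with real coefficients, and $\lambda$ is a finite, conjugation-symmetric measure on the image of the arc.

Choose points $s_\alpha$ in the support of $\lambda$, in conjugate pairs, so that $j^{-1}\sum_\alpha\delta_{s_\alpha}\to\lambda$ weakly. Through (13), the function
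$$G=e^{-jU(1)}u^{j+1}e^{jH(u)}\prod_\alpha(u-s_\alpha)$$
defines a test. We have $j^{-1}\ln|G|\to U-U(1)$, locally uniformly away from the arc and from $u=0$. By upper semicontinuity of the logarithmic kernel, the maximum of $j^{-1}\ln|G|$ on $|u|=1$ is at most $\mu-U(1)+o(1)$.

Cauchy's estimates now give $|T_\ell|\lesssim e^{(\mu+\varepsilon)j}$ and $|f(k)|\lesssim1$. They also give
$$|f(k)|\lesssim e^{-j\tilde I(\kappa_0)}\quad(k<\kappa_0j),\qquad|f(k)|\lesssim e^{-j\tilde I(\kappa_1)}\quad(k>\kappa_1j).$$

For $\kappa_0j\le k\le\kappa_1j$, evaluate $f(k)=\oint G\zeta^k\,d\zeta/(2\pi i)$ on the circle through the real saddle point. Near that point, $G$ is positive on the real axis and $j^{-1}\ln G$ converges with all its derivatives. The limiting maximum on the circle is unique and nondegenerate. Laplace's method therefore gives, uniformly in this range,
$$f(k)=e^{-j\tilde I(k/j)+o(j)}>0.$$

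Put $\Sigma(\kappa)=\sum_{k\ge\kappa j}y_k$. Combine these estimates with $y_k\ge0$ and the identity
$$\sum_k y_kf(k)=\sum_k\bar y_kf(k)+\sum_{\ell\ge j} T_\ell(P_\ell-\bar P_\ell).$$
For $\kappa_0j\le k\le\kappa_1j$, we obtain
$$y_ke^{-j\tilde I(k/j)}\lesssim e^{-(I+3\varepsilon)j}+e^{-j\tilde I(\kappa_1)}\Sigma(\kappa_1).\tag{17}$$

*Removing the tail.* We claim that $\Sigma(\kappa)\lesssim e^{-(I+3\varepsilon)j}$ for every $\kappa\in(\nu(\phi),1/\tau)$. The constant test $T_\ell=1$ gives
$$\sum_ky_k\sum_{\ell\ge j}B_{k,\tau}(\ell)\le2e^{-(I+4\varepsilon)j},\tag{18}$$
which controls $\Sigma(2/\tau)$.

Suppose the claim fails by an exponential factor along a subsequence. Passing to a further subsequence, we find $k_j\in[\kappa j,2j/\tau]$ with $\Sigma(\kappa)\lesssim y_{k_j}$ and $k_j/j\to\kappa_*$. There are two cases.

- If $\kappa_*\ge1/\tau$, the inner sum in (18) is $e^{-o(j)}$ at $k_j$. This is a contradiction.
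- If $\kappa_*<1/\tau$, then (17) gives $\Sigma(\kappa)\lesssim e^{-(I+3\varepsilon)j}+e^{-j\tilde I(\kappa_1)}\Sigma(\kappa)$. Since $\tilde I(\kappa_1)>0$, this is again a contradiction.

Finally, apply (17) and the claim with $\kappa_*$ close to $\nu(\phi)$. For $k/j$ in a neighborhood of $1/\eta$, they give $y_k\lesssim e^{-\varepsilon j/2}$. Outside that neighborhood, $B_{k,\eta}(j)$ is uniformly exponentially small. This proves the lemma. ∎

## VI. Conclusion

We have determined the secrecy exponent per photon of the pure-loss bosonic wiretap channel at all rates. Above $D$ nats per photon, threshold secret sharing is optimal. Below that rate, decoys increase the exponent, up to the value (4). Entanglement between modes and coherence between photon numbers offer no further gain.

The converse applies at every photon number per mode, but we have shown it to be tight only in the wideband limit. The construction uses the mean photon-number constraint, and its decoy weights come from a duality argument rather than a formula. We have not determined the exponent at a fixed photon number per mode, or its trade-off with a prescribed error exponent for Bob.
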